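\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\core}{\operatorname{core}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The approximability of jump-sparse and sparse deconvolution from incomplete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the inverse Potts problem for blurred, incomplete data can be solved in polynomial time. For univariate signals and any fixed finite kernel of nonzero mean, we give an efficient approximation scheme. It finds a signal with at most $(1+\eps)k$ jumps whose $\ell^p$ residual is at most $1+\eps$ times that of the best signal with $k$ jumps. In particular, it approximates the global minimum of the Potts energy to any relative accuracy. The data and the set of missing samples are arbitrary, and no separation, amplitude bound or restricted isometry is assumed. The same holds for sparse deconvolution with any finite kernel. For complete data the scheme is fully polynomial. For the Potts problem with missing samples we show that this is impossible, and that for images no constant factor can be achieved, unless $\mathrm P=\mathrm{NP}$.
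\end{abstract}

\begin{IEEEkeywords}
Inverse Potts functional, jump-sparsity, sparsity, deconvolution, incomplete data, approximation scheme, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a piecewise constant signal $\overline x\in\R^n$ is blurred by a kernel $h$, and that noisy values $b=A\overline x+\text{noise}$ are recorded on a set $\Omega$ of $m$ positions. Thus $A$ is the reduced Toeplitz matrix
\begin{equation}\label{eq:toeplitz}
 (Ax)_j=\sum_{i=1}^n h_{i-j}\,x_i,\qquad j\in\Omega .
\end{equation}
Storath, Weinmann and Demaret \cite{SWD} proposed to estimate $\overline x$ by solving the \emph{inverse Potts problem}
\begin{equation}\label{eq:potts}
 P_\gamma(x)=\gamma\|\nabla x\|_0+\|Ax-b\|_p^p\to\min ,
\end{equation}
where $\|\nabla x\|_0$ counts the jumps of $x$, $\gamma>0$ and $p\ge1$. Its counterpart for spike trains is the \emph{sparsity problem}
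\begin{equation}\label{eq:sparse}
 S_\gamma(x)=\gamma\|x\|_0+\|Ax-b\|_p^p\to\min .
\end{equation}
They proved that \eqref{eq:potts} is NP-hard for general matrices, and they designed a splitting method which performs very well on matrices of the form \eqref{eq:toeplitz}. The method converges, but there is no bound on the energy of its limit in terms of the minimum. A later iteration reaches local minimizers \cite{WS}. It has remained open whether, for deconvolution, any efficient algorithm is certain to come close to the global minimum.

We answer this question. For signals, one can come arbitrarily close, whatever the data and the sampling set. For images, one cannot come within any constant factor.

\subsection{Proposed approach}

For $A=\mathrm{id}$, problem \eqref{eq:potts} is solved by dynamic programming \cite{FKLW}, because a jump separates the past from the future. Under blur, a partial solution instead hands on a function of its last few samples, and exponentially many such functions occur. Missing samples prevent us from simply putting the amplitudes on a grid. The null space of $A$ may have dimension proportional to $n$, and a fixed jump set may amplify the data exponentially. For example, take $h=(1,1,1)$ and every second sample. Zero data then admit signals with consecutive plateau heights $1,-2,4,-8,\dots$

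Our main observation is that a few extra jumps remove this difficulty. Call a condition $x_i=x_{i-1}$ a \emph{tie}. We show that, after a small fraction of the ties of any signal have been released, the effect of the remaining ones on the two ends of an interval is reproduced, up to a polynomial factor, by a \emph{bounded} number of them. All but a few of these can be located by random sampling. The dynamic program then needs only polynomially many states.

Several ingredients are classical. We use minimal-span bases from trellis theory \cite{KS} and Baker's shifting technique \cite{Baker}, which we apply recursively as in the reduction from treewidth to treedepth \cite{DS}. We also use bases of maximal volume \cite{AK} and the sampling argument of Clarkson \cite{Clarkson}, in the form given in \cite{GW}.

\subsection{Relation to sparse recovery and banded quadratic programs}

For general matrices, sparse approximation is NP-hard \cite{Nat} and hard to approximate \cite{FKT}. One can approach the residual of the best $k$-sparse vector if $k$ is inflated by a restricted condition number \cite{AS}. This dependence is essentially necessary under a form of the small-set expansion hypothesis \cite{LMW}. For \eqref{eq:toeplitz}, that condition number is often infinite. The guarantees for convex deconvolution of signed spikes assume separation or a source condition \cite{DP,BF}.

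The closest results concern \eqref{eq:sparse} with $p=2$ and a banded, \emph{positive definite} matrix $A^TA$. G\'omez, Han and Lozano \cite{GHL} and Bienstock and Chen \cite{BC} give schemes with additive error. Their running times grow with the magnitude of the data, and with the condition number or an a priori bound on the solution. Exact methods are known under a margin condition \cite{BFGK}, and for random data when the spectrum is bounded above and below \cite{FG}. For $m<n$, however, $A^TA$ is singular. Moreover, the transformation of \eqref{eq:potts} into \eqref{eq:sparse} given in \cite{SWD} destroys the band structure. To our knowledge, no approximation scheme was known for either problem with arbitrary missing samples.

\subsection{Outline of the paper}

Section~\ref{sec:results} states the results, and Section~\ref{sec:algorithm} describes the algorithm. All proofs are collected in Section~\ref{sec:proofs}.

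\section{Approximability of inverse Potts and sparsity problems}\label{sec:results}

We fix an integer $w$ and a rational $p\ge1$. A kernel $h\ne0$ has \emph{length} $w$ if it is supported on $w$ consecutive integers. The sampling set $\Omega\subset\Z$ is arbitrary, except that the window of each sample should meet $\{1,\dots,n\}$. All inputs are rational, $\mathcal L\ge n$ denotes their total bit length, and $0<\eps\le\frac12$.

For the Potts problem we assume, as in \cite{SWD}, that $h$ has nonzero mean, and we put $\nu=\|h\|_1/|\sum_i h_i|$. This is a constant for a fixed kernel, and it equals $1$ for every nonnegative kernel. For the sparsity problem we assume nothing about $h$ and put $\nu=1$.

Our main result is the following.

\begin{theorem}\label{thm:main}
There are a constant $c=c(w,p)$ and a randomized algorithm with running time $\exp(\eps^{-c})\,(\nu\mathcal L)^c$ which has the following property. For every kernel of length $w$, every sampling set, all data $b$ and every integer $k\ge0$, it returns with probability at least $\frac12$ a signal $\hat x$ with
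\begin{equation}\label{eq:main}
 \|\nabla\hat x\|_0\le(1+\eps)k,\qquad
 \|A\hat x-b\|_p\le(1+\eps)\min_{\|\nabla x\|_0\le k}\|Ax-b\|_p .
\end{equation}
With the same time and probability one obtains, for any $\gamma>0$, a signal with $P_\gamma(\hat x)\le(1+\eps)\min P_\gamma$. Both statements also hold for $\|\cdot\|_0$ and $S_\gamma$. For each fixed $\eps$, all of this can be done deterministically in time polynomial in $\nu\mathcal L$.
\end{theorem}

The exponent $c$ does not depend on $\eps$, and the success probability can be raised by repetition. If $\overline x$ has at most $k$ jumps, then \eqref{eq:main} gives $\|A(\hat x-\overline x)\|_p\le(2+\eps)\|\text{noise}\|_p$. In the absence of noise, $\overline x$ is recovered exactly whenever it is the only solution of $Ax=b$ with at most $(1+\eps)k$ jumps.

If the data are nearly complete, no extra jumps are needed. This holds even if the frequency response of $h$ has zeros.

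\begin{theorem}\label{thm:complete}
Fix $q$ and suppose that $m\ge n-q$. Then the conclusions of Theorem~\ref{thm:main} can be achieved deterministically in time polynomial in $\nu\mathcal L/\eps$, with $k$ in place of $(1+\eps)k$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:complete} are proved in Sections~\ref{ssec:prep}--\ref{ssec:correct}. In general, neither the extra jumps nor the superpolynomial dependence on $1/\eps$ can be avoided.

\begin{theorem}\label{thm:nofptas}
Let $h=(1,1,1)$ be centered, let $n$ be odd, and let $\Omega$ consist of $1$, $n$ and the even numbers between them. It is NP-hard to decide whether $Ax=b$ has a solution with at most $k$ jumps. It is also NP-hard to approximate $\min P_\gamma$ within the factor $1+1/n$.
\end{theorem}

Finally, we consider images $x\in\R^{n\times n}$, extended by zero. Here $\|\nabla x\|_0$ counts the horizontally or vertically adjacent pairs of pixels of the image that have different values. Again $\Omega$ is any set of windows that meet the image.

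\begin{theorem}\label{thm:images}
For images blurred by the $2\times2$ box kernel, with $\Omega$ part of the input, it is NP-hard to approximate $\min P_\gamma$ or $\min S_\gamma$ within any constant factor.
\end{theorem}

The two lower bounds are proved in Section~\ref{ssec:hard}.

\section{An approximation scheme based on dynamic programming}\label{sec:algorithm}

We treat both problems together. For the sparsity problem, read ``nonzero entry'' for ``jump''.

\subsection{Blocks, ties and patterns}

We scale $h$ so that $\|h\|_1=1$. We extend signals by zero to the indices $1-w,\dots,n+w$, and we complete the rows of $A$ to full shifts of $h$. This gives a matrix $\bar A$. For some $\kappa\ge1$ that is polynomial in $n$ and $\nu$, it has the following properties (Lemma~\ref{lem:toeplitz}).
\begin{itemize}
\item[(A1)] Each row is supported on $w$ consecutive columns and has $\ell^1$ norm at most $1$.
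\item[(A2)] $\|\bar A^Ty\|_2\ge\|y\|_2/\kappa$ for all $y\in\R^m$.
\item[(A3)] For the Potts problem, each row sum $s_i$ satisfies $|s_i|\ge1/\kappa$.
\end{itemize}
Nothing else is used. Hence Theorem~\ref{thm:main}, with $\kappa$ in place of $\nu$, also covers space-variant blurs with these properties. Condition (A2) concerns the rows only and survives the removal of any samples.

We delete all zero columns of $A$. This preserves (A1)--(A3) and the optimal values, since a deleted entry can be set equal to a neighbor or to zero. If $n<w$, we try all jump sets and approximate each of the resulting convex problems. So let $n\ge w$. By (A2), $m\le n+2w\le3n$.

Put $d=2w$. We split $\{1,\dots,n\}$ into consecutive \emph{blocks} $B_1,\dots,B_{N-1}$ of sizes between $w$ and $d$, and we let $B_0,B_N$ be the two added blocks. Note that $N\le2n$. \emph{Step} $t\in\{1,\dots,N\}$ is the pair $B_{t-1},B_t$. Each row of $\bar A$ is assigned to one step whose two blocks contain its support. By (A2), a step receives at most $2d$ rows.

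The \emph{ties} of step $t$ are the linear functionals $Dx=x_i-x_{i-1}$ with $i\in B_t$ and $2\le i\le n$. For the sparsity problem, they are the functionals $Dx=x_i$ with $i\in B_t$ and $i\le n$. If $T$ is a set of ties and $J$ is a set of steps, then $T\cap J$ denotes the ties in $T$ that belong to steps in $J$.

Let $J=\{\ell+1,\dots,r\}$ be an interval of steps. A \emph{vector on $J$} is indexed by $B_\ell\cup\dots\cup B_r$, and $\partial x$ denotes its restriction to the two end blocks. We write $A_J$ and $b_J$ for the rows of $\bar A$ and the data assigned to $J$. We use the parameters
\begin{equation}\label{eq:parameters}
 H=2d+1,\quad L=\Big\lceil\frac{20dH^2}{\eps}\Big\rceil,\quad \Lambda=(2d)^H,\quad
 \frac1\eta=\Big\lceil\frac{40n^3\kappa}{\eps}\Big\rceil,\quad
 M=36n\kappa^2\Lambda^2\Big(\frac{26n}{\eta^2}\Big)^2 .
\end{equation}

A \emph{pattern} $\sigma=(U,\rho)$ on $J$ consists of a set $U$ of ties of $J$ and a guessed residual $\rho_i\in\eta\Z\cap[-1,1]$ for each row of $J$. Its \emph{size} is the number of ties of $J$ outside $U$. Its \emph{misfit} is $\sum_i|\rho_i|^p$; for non-integer $p$, each power is rounded up to a rational number within $\eta^p$. Its \emph{form} is the positive semidefinite quadratic form
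\begin{equation}\label{eq:form}
 Q_\sigma(z,\tau)=|J|\eta^2\tau^2+\min_{\partial x=z}\Big(\|A_Jx-\tau(b_J+\rho)\|_2^2+\sum_{D\in U}(Dx)^2\Big)
\end{equation}
in at most $2d+1$ variables. It can be computed exactly by linear algebra.

Patterns on adjacent intervals can be concatenated. Sizes and misfits then add. The new form is the sum of the two forms, minimized over the common block.

\subsection{The decomposition tree}\label{ssec:tree}

The \emph{span} of a vector is the smallest range of indices that contains its support. Fix a basis of $\ker A\subset\R^n$ of minimal total span length. For a basis vector $g$, let $R(g)$ be the interval of all steps $t$ such that $B_{t-1}\cup B_t$ meets the span of $g$. Ties of steps outside $R(g)$ vanish on $g$. We call $g$ \emph{interior} to $J$ if $R(g)\subset J$.

For every interval $I$ of steps we build a tree whose nodes are subintervals of $I$. The children of a node partition it. A single step is a leaf. A longer interval $X$, beginning with $X=I$, is a \emph{parallel node} and is treated as follows.

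If no basis vector is interior to $X$, then the children of $X$ are its steps. Otherwise, let $t_1$ be the first step of $X$. Given $t_j\in X$, choose among the interior $g$ with $t_j\in R(g)$ one for which $R(g)$ reaches farthest to the right, and let $t_{j+1}$ be the step after $R(g)$. If there is no such $g$, put $t_{j+1}=t_j+1$. This partitions $X$ into \emph{epochs} $\{t_j,\dots,t_{j+1}-1\}$.

We \emph{release} the epochs in that residue class of $j$ modulo $L$ which has the least total length. The children of $X$ are the individual released steps and the maximal runs of other epochs. Each run is a \emph{series node}. Its children are the first steps of its epochs and the nonempty remainders of its epochs, so there are fewer than $2L$ of them. The remainders are treated recursively.

Each node receives a random set of steps, called its \emph{core}.
\begin{itemize}
\item A leaf is its own core.
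\item The core of a series node is the union of the cores of all its children.
\item At a parallel node we draw $L$ children independently, with probabilities proportional to their lengths. The core is the union of their cores.
\end{itemize}

A \emph{prefix} of a node is the union $J$ of its first $j$ children, for any $j$. Each prefix receives a family $\mathcal C_J$ of sets of ties. For a series node, $\mathcal C_J$ consists of all sets of ties that lie in the cores of these $j$ children. For a parallel node, it consists of all sets of ties that lie in the cores of at most $2d$ of these $j$ children.

\subsection{Lists of patterns}\label{ssec:lists}

The list of a leaf contains all its patterns. The list of any other node is built through its prefixes, starting from the list of the first child. To pass to the next prefix $J$, we concatenate each current pattern with each pattern in the list of the next child, and then we prune.

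To prune, we do the following for each $C\in\mathcal C_J$. Let $G_C=Q_{(C,0)}$, and consider the candidates $\sigma$ with $Q_\sigma\le NM\,G_C$. Choose rational coordinates in which $G_C$ is diagonal with entries in $\{0\}\cup[1,4)$. The matrix of $Q_\sigma$ then has entries of modulus at most $4NM$, and it vanishes in the null coordinates of $G_C$. Round its entries down to multiples of $1/((2d+1)M)$. For each rounded matrix and each size, keep one candidate of least misfit. Two candidates with the same rounded matrix satisfy
\begin{equation}\label{eq:rounding}
 Q_{\sigma'}\le Q_\sigma+G_C/M .
\end{equation}
The list of $J$ consists of the candidates kept for some $C$. We denote the list of the root by $\mathcal F_I$.

\subsection{Assembling the signal}

Let $\Theta$ consist of $0$ and, for the Potts problem, of all numbers $(b_i+\rho)/s_i$ with $\rho\in\eta\Z\cap[-1,1]$. We form an acyclic graph with source $(0,0)$, sink $(N,0)$ and further vertices $(t,\theta)$ for $0<t<N$ and $\theta\in\Theta$. A pattern $\sigma\in\mathcal F_{\{\ell+1,\dots,r\}}$ gives an edge from $(\ell,\theta)$ to $(r,\theta')$ if
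\begin{equation}\label{eq:edge}
 Q_\sigma\big((\theta\mathbf 1,\theta'\mathbf 1),1\big)\le(6n\kappa\eta)^2 .
\end{equation}
Algorithm~\ref{alg:main} summarizes the procedure. It is meant for data scaled so that the optimal residual is at most $1$. The scale is found by trial.

\begin{algorithm}[ht]
\KwIn{$A$, $b$, $k$, $\eps$}
For every interval $I$ of steps, build the tree, draw the cores and compute $\mathcal F_I$\;
Among the source--sink paths of total size at most $(1+\eps)k$, find one of least total misfit; stop if there is none\;
Join its patterns to a pattern $(U,\rho)$, and the minimizers of \eqref{eq:form} that realize \eqref{eq:edge} to a signal $x$\;
Return the signal $\hat x$ with $D\hat x=0$ for $D\in U$ and $D\hat x=Dx$ for all other ties (and $\hat x_1=x_1$ for the Potts problem)\;
\caption{Approximation at a given scale}\label{alg:main}
\end{algorithm}

\section{Proofs}\label{sec:proofs}

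\subsection{The matrix and the tree}\label{ssec:prep}

\begin{lemma}\label{lem:toeplitz}
Properties (A1)--(A3) hold with $\kappa=\max\{(2n+4w)^w,\nu\}$.
\end{lemma}

\begin{proof}
Only (A2) needs an argument. We identify finite sequences with polynomials in $\xi$. Up to a shift, $\bar A^Ty$ is the product $hy$, where $y$ is extended by zero outside $\Omega$.

Let $u$ have at most $n'=n+2w$ coefficients, and let $v=(\xi-\zeta)u$ with $\zeta\in\mathbb C$. If $|\zeta|\le1$, we use $u_i=\sum_{j\ge0}\zeta^jv_{i+1+j}$. If $|\zeta|>1$, we use $u_i=-\sum_{j\ge0}\zeta^{-j-1}v_{i-j}$. Only $j<n'$ contributes, so
\[
 \|v\|_2\ge\frac{\max(1,|\zeta|)}{n'}\,\|u\|_2\ge\frac{1+|\zeta|}{2n'}\,\|u\|_2 .
\]
Write $h=a\prod_j(\xi-\zeta_j)$ and apply this to each factor. Since $1=\|h\|_1\le|a|\prod_j(1+|\zeta_j|)$, we obtain $\|hy\|_2\ge(2n')^{-w}\|y\|_2$.
\end{proof}

Let $V_J$ be the space of vectors $x$ on $J$ with $A_Jx=0$, and let $V_J^0=\{x\in V_J:\partial x=0\}$. Then $\dim V_J/V_J^0\le2d$. Extension by zero identifies $V_J^0$ with the vectors in $\ker A$ that are supported strictly between the end blocks of $J$.

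\begin{lemma}\label{lem:tree}
The basis vectors interior to $J$ span $V_J^0$. The trees can be built in polynomial time. Every path from the root to a leaf contains at most $H$ parallel nodes, and every core has at most $(2L^2)^H$ steps.
\end{lemma}

\begin{proof}
No two basis vectors begin at the same index, and no two end at the same index. Otherwise we could shorten the longer one by subtracting a multiple of the other. Hence the span of a linear combination contains the spans of all vectors that occur in it. So the null vectors supported in a given range are generated by the basis vectors supported in that range. This proves the first claim. It also shows that the spans, which are all we need, can be read off from the ranks of column submatrices of $A$.

Each step $t$ lies in at most $2d$ of the intervals $R(g)$. Otherwise a nontrivial combination of these vectors would vanish on $B_{t-1}\cup B_t$. Its parts to the left and to the right of these blocks would both lie in $\ker A$, because no row meets both. They would therefore be generated by basis vectors with $t\notin R(g)$, which contradicts linear independence.

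Call the \emph{load} of $X$ the largest number of interior vectors $g$ whose intervals $R(g)$ share a step. We have shown that it is at most $2d$. Let $E$ be the nonempty remainder of an epoch of $X$, and let $g$ be the vector chosen for that epoch. Then $R(g)$ contains $E$ and the step before $E$. So $g$ covers $E$ and is interior to $X$, but it is not interior to $E$. Thus $E$ has smaller load than $X$, and the depth bound follows. The size of a core grows by a factor of at most $L$ at a parallel node and $2L$ at a series node.
\end{proof}

\subsection{A bounded number of ties suffices}

We regard the ties of $J$ as functionals on $V_J$. For a set $T$ of them, put
\[
 Z_J(T)=\Big\{\varphi=\sum_{D\in T}\alpha_DD\in V_J^*\ :\ \|\alpha\|_1\le1,\ \varphi=0\text{ on }V_J^0\Big\}.
\]
This is a compact, convex, symmetric subset of the annihilator of $V_J^0$, which has dimension at most $2d$. We say that $C\subset T$ is a \emph{$\lambda$-certificate} for $T$ on $J$ if $Z_J(T)\subset\lambda Z_J(C)$.

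\begin{lemma}\label{lem:volume}
Among finitely many compact symmetric sets in a space of dimension at most $e$, there are at most $e$ whose convex hull, dilated by $e$, contains all of them.
\end{lemma}

\begin{proof}
From the union of the sets, choose a basis of its linear hull whose determinant has maximal modulus. By Cramer's rule, all points of the union have coordinates in $[-1,1]$ with respect to this basis.
\end{proof}

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[(a)] Let $J$ be partitioned into intervals $J_i$, and let $C_i$ be a $\lambda$-certificate for $T_i$ on $J_i$. Then $\bigcup C_i$ is a $\lambda$-certificate for $\bigcup T_i$ on $J$.
\item[(b)] Let $J$ be a prefix of a parallel node, and let $T$ contain no tie of a step released at that node. Then $Z_J(T)=\conv\bigcup_YZ_J(T\cap Y)$, where $Y$ runs over the children contained in $J$.
\end{itemize}
\end{lemma}

\begin{proof}
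(a) Let $\sum\alpha_DD$ vanish on $V_J^0$. We have $V_{J_i}^0\subset V_J^0$, and the ties outside $J_i$ vanish on $V_{J_i}^0$. So the partial sum over $T_i$ vanishes on $V_{J_i}^0$. It therefore agrees on $V_{J_i}$ with a combination of $C_i$ whose coefficients have at most $\lambda$ times the $\ell^1$ norm. Since vectors in $V_J$ restrict to vectors in $V_{J_i}$, the sum of these combinations agrees with $\sum\alpha_DD$ on $V_J$.

(b) By construction, no vector $g$ interior to the node has both $t_j$ and $t_{j+1}$ in $R(g)$. Two different runs are separated by a released epoch, so $R(g)$ meets at most one run. Hence each basis vector of $V_J^0$ is annihilated by all ties in $T$ outside one child. If $\sum\alpha_DD$ vanishes on $V_J^0$, then so does its partial sum over each child. This gives one inclusion, and the other is clear.
\end{proof}

The next proposition is the key to Theorem~\ref{thm:main}.

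\begin{proposition}\label{prop:thin}
Let $U$ be a set of ties of $I$ that is fixed before the cores are drawn. There is a random subset $T\subset U$ with
\[
 \mathbb E\,|U\setminus T|\le dH^2|I|/L
\]
such that, for every prefix $J$ of every node, $\mathcal C_J$ contains a $\Lambda$-certificate for $T\cap J$ on $J$.
\end{proposition}

\begin{proof}
We define sets $T_X\subset U\cap X$ from the leaves upwards. We maintain that $T_X\cap\core(X)$ is a $(2d)^j$-certificate for $T_X$ on $X$, where $j$ is the largest number of parallel nodes on a path from $X$ to a leaf.

For a released step put $T_X=\emptyset$, and for any other leaf put $T_X=U\cap X$. For a series node, let $T_X$ be the union of the sets $T_Y$ of its children. Then Lemma~\ref{lem:rules}(a) gives the invariant.

Let $X$ be a parallel node with drawn children $Y_1,\dots,Y_L$. Call a child $Y$ \emph{good} if
\begin{equation}\label{eq:good}
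 Z_X(T_Y)\subset2d\,\conv\bigcup_{i=1}^LZ_X(T_{Y_i}).
\end{equation}
The drawn children are good. Let $T_X$ be the union of $T_Y$ over all good children. By Lemma~\ref{lem:rules}(b),
\[
 Z_X(T_X)\subset2d\,Z_X(T_{Y_1}\cup\dots\cup T_{Y_L}).
\]
Applying Lemma~\ref{lem:rules}(a), with empty sets on the children not drawn, gives the invariant.

To estimate the loss, condition on all draws below $X$, which fixes the sets $T_Y$. Make one further draw $Y_{L+1}$. By Lemma~\ref{lem:volume}, at most $2d$ of the $L+1$ draws violate \eqref{eq:good} with respect to the other $L$. By symmetry, $Y_{L+1}$ does so with probability at most $2d/(L+1)$. So the children that are not good have expected total length at most $2d|X|/L$. The released epochs have total length at most $|X|/L$. Together this is at most $H|X|/L$. Each step lies in at most $H$ parallel nodes and has at most $d$ ties. Hence $T=T_I$ satisfies the stated bound.

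For every node $Y$, the set $T\cap Y$ is either $T_Y$ or empty. In both cases $T\cap\core(Y)$ is a certificate for it. For a prefix of a series node, the claim now follows from Lemma~\ref{lem:rules}(a). For a prefix $J$ of a parallel node, Lemmas~\ref{lem:volume} and~\ref{lem:rules}(b) give at most $2d$ children whose ties in $T$ form a $2d$-certificate for $T\cap J$. By Lemma~\ref{lem:rules}(a), we may pass to their cores. The total factor is at most $(2d)^H=\Lambda$.
\end{proof}

Certificates refer only to the exact null spaces $V_J$. Property (A2) makes them stable under residuals. Put $q_T(z)=Q_{(T,\rho)}(z,0)$, which does not depend on $\rho$.

\begin{lemma}\label{lem:transfer}
If $C$ is a $\Lambda$-certificate for $T$ on $J$, then $q_C\le q_T\le36n\kappa^2\Lambda^2q_C$.
\end{lemma}

\begin{proof}
The first inequality holds because $C\subset T$. Let $x$ and $x'$ attain $q_T(z)$ and $q_C(z)$, respectively. Put $y=A_Jx$ and $\alpha=(Dx)_{D\in T}$. By the normal equations, the functional
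\[
 F=y^TA_J+\sum_{D\in T}\alpha_DD
\]
vanishes on all vectors with zero end blocks. Therefore $F(x')=F(x)=\|y\|_2^2+\|\alpha\|_2^2=q_T(z)$, and $\sum\alpha_DD$ vanishes on $V_J^0$.

The certificate gives $\alpha'$ supported on $C$, with $\|\alpha'\|_1\le\Lambda\|\alpha\|_1$, such that $\sum(\alpha_D-\alpha'_D)D$ vanishes on $V_J$. This functional thus equals $\tilde y^TA_J$ for some $\tilde y$. By (A2),
\[
 \|\tilde y\|_2\le2\kappa\|\alpha-\alpha'\|_1\le4\kappa\Lambda\|\alpha\|_1 .
\]
Now $F=(y+\tilde y)^TA_J+\sum_{D\in C}\alpha'_DD$. Using $\|\alpha\|_1\le\sqrt n\,\|\alpha\|_2$, we get
\[
 q_T(z)=F(x')\le\big(\|y\|_2+5\kappa\Lambda\|\alpha\|_1\big)\sqrt{q_C(z)}\le6\kappa\Lambda\sqrt{n\,q_T(z)\,q_C(z)} .\qedhere
\]
\end{proof}

\subsection{Correctness and running time}\label{ssec:correct}

In the next two lemmas, $x^*$ is a fixed signal with at most $k$ jumps and $\|Ax^*-b\|_p\le1$. Let $U^*$ be the set of ties that vanish on $x^*$. Let $\rho^*$ be the residual $Ax^*-b$, rounded towards zero to multiples of $\eta$.

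\begin{lemma}\label{lem:list}
Let $T$ be given by Proposition~\ref{prop:thin} for $U=U^*\cap I$. Then $\mathcal F_I$ contains a pattern $\sigma$ that has the same size as $(T,\rho^*)$, has no larger misfit, and satisfies $Q_\sigma\le|I|\,Q_{(T,\rho^*)}$.
\end{lemma}

\begin{proof}
Consider any pattern $(U',\rho)$ on an interval $J$ with $U'\subset U^*$. Substitute $x=\tau x^*+x'$ in \eqref{eq:form}. This replaces the data $b_J+\rho$ by $b_J+\rho-A_Jx^*$, whose squared norm is at most $4m\le12n$. By the inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, each of the two forms
\[
 Q_{(U',\rho)}(z,\tau)\qquad\text{and}\qquad|J|\eta^2\tau^2+q_{U'}(z-\tau\,\partial x^*)
\]
is at most $26n/\eta^2$ times the other.

Write $Q_J$ for the form of $(T,\rho^*)$ restricted to $J$. If $J$ is a prefix, let $C\in\mathcal C_J$ be a $\Lambda$-certificate for $T\cap J$. The comparison above, Lemma~\ref{lem:transfer} and the choice of $M$ give
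\begin{equation}\label{eq:sandwich}
 G_C/M\le Q_J\le M\,G_C .
\end{equation}

We prove the assertion for all nodes and prefixes $J$, in the order in which their lists are computed. For a leaf it is trivial. If $J$ arises by concatenation, the induction hypothesis supplies a candidate $\sigma$ with the required size and misfit such that $Q_\sigma\le(|J|-1)Q_J$. By \eqref{eq:sandwich}, $Q_\sigma\le NM\,G_C$. So the pruning keeps a pattern $\sigma'$ of the same size and no larger misfit which satisfies \eqref{eq:rounding}. Using \eqref{eq:sandwich} again,
\[
 Q_{\sigma'}\le(|J|-1)Q_J+G_C/M\le|J|\,Q_J .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
With probability at least $\frac12$, Algorithm~\ref{alg:main} returns a signal $\hat x$ with at most $(1+\eps)k$ jumps and $\|A\hat x-b\|_p\le\|Ax^*-b\|_p+\eps$.
\end{lemma}

\begin{proof}
We first exhibit a good path. Call $B_t$ \emph{flat} if $2\le t\le N-2$ and all ties of the steps $t-1,t,t+1$ vanish on $x^*$. At most $3k+2$ of the blocks $B_1,\dots,B_{N-1}$ are not flat.

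In the Potts case, $x^*$ has a constant value $\theta$ on a flat block and its two neighbors. Since $A$ has no zero column, some row $i$ meets the flat block, and this row satisfies $(Ax^*)_i=s_i\theta$. By (A3), $\theta$ is within $\kappa\eta$ of $(b_i+\rho_i^*)/s_i\in\Theta$. In the sparse case, $x^*$ is zero on flat blocks. In both cases, we can replace $x^*$ on each flat block by a constant from $\Theta$ and obtain a signal $\tilde x$ with $\|\tilde x-x^*\|_\infty\le\kappa\eta$.

The flat blocks cut the steps into intervals $I$. If $I$ is a single step, take the pattern $\sigma=(U^*\cap I,\rho^*)$. Otherwise take $\sigma$ from Lemma~\ref{lem:list}. Inserting $\tilde x$ in \eqref{eq:form}, we find
\[
 Q_\sigma(\partial\tilde x,1)\le N\,Q_{(U^*\cap I,\rho^*)}(\partial\tilde x,1)
 \le N\big(N\eta^2+(m+n)(2\kappa\eta)^2\big)\le(6n\kappa\eta)^2 .
\]
So these patterns form a source--sink path. Its misfit is at most that of $\rho^*$.

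The intervals with more than one step have total length at most $6k+4$. By Proposition~\ref{prop:thin}, the expected number of ties removed from $U^*$ is at most $\eps(6k+4)/20$. With probability at least $\frac12$, the number is at most twice this. That bound is at most $\eps k$ if $k\ge1$, and it is less than $1$ if $k=0$. In this event the path has size at most $(1+\eps)k$.

The algorithm then finds a path whose pattern $(U,\rho)$ has size at most $(1+\eps)k$ and satisfies $\|\rho\|_p\le\|Ax^*-b\|_p+m\eta$. By \eqref{eq:edge}, all entries of $Ax-b-\rho$ and all values $Dx$ with $D\in U$ have modulus at most $6n\kappa\eta$. Hence $\|\hat x-x\|_\infty\le6n^2\kappa\eta$, and by (A1),
\[
 \|A\hat x-b\|_p\le\|\rho\|_p+12mn^2\kappa\eta\le\|Ax^*-b\|_p+39n^3\kappa\eta\le\|Ax^*-b\|_p+\eps .\qedhere
\]
\end{proof}

For any prescribed jump set, the least squared Euclidean residual is a rational number of polynomial bit length. So one can compute an integer $\beta$, polynomial in $\mathcal L$, such that
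\begin{equation}\label{eq:gap}
 \text{for every jump set, the least value of }\|Ax-b\|_p\text{ is zero or lies in }[2^{-\beta},2^\beta].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with accuracy $\eps/2$ on the data $2^{-j}b$ for all $|j|\le\beta$, and scale the results back. Whenever the jump set of a result admits an exact solution of $Ax=b$, take that solution instead. Return the result with the least residual.

Let $r^*$ be the minimum in \eqref{eq:main}. If $r^*>0$, apply Lemma~\ref{lem:scale} to the run with $\frac12<2^{-j}r^*\le1$. Its residual is at most $r^*+2^j\eps/2\le(1+\eps)r^*$. If $r^*=0$, the run with $j=-\beta$ gives a residual below $2^{-\beta}$, and hence an exact solution by \eqref{eq:gap}. This proves \eqref{eq:main}.

For $P_\gamma$ and $S_\gamma$, try all $k\le n$ and return the signal of least energy. When $k$ is the number of jumps of a minimizer, \eqref{eq:main} gives the factor $(1+\eps)^p$. Dividing $\eps$ by a constant turns this into $1+\eps$. It also absorbs the error of comparing the results numerically when $p$ is not an integer.

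We turn to the running time. By Lemma~\ref{lem:tree}, the sets in $\mathcal C_J$ are subsets of at most $(N+1)^{2d}$ sets of at most $K=2dL(2L^2)^H$ ties each. Thus $|\mathcal C_J|\le(N+1)^{2d}2^K$. For each $C$, the pruning keeps at most
\[
 (n+1)\big(8(2d+1)NM^2+2\big)^{(2d+1)^2}
\]
patterns. A leaf has at most $2^d(2/\eta+1)^{2d}$ patterns. There are polynomially many intervals, prefixes and vertices. Each form is computed directly from its pattern, so all bit lengths are polynomial. The path is found by dynamic programming over vertices and sizes. By \eqref{eq:parameters} and Lemma~\ref{lem:toeplitz}, the total time is $2^{O(K)}$ times a polynomial in $\nu\mathcal L/\eps$ whose degree depends only on $w$ and $p$.

For the deterministic version, let $\mathcal C_J$ consist of all sets of at most $K$ ties of $J$. This family contains the random family for every outcome of the draws, and in particular for a successful one. So the proofs of Lemmas~\ref{lem:list} and~\ref{lem:scale} apply.
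\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
By (A2), $\dim\ker A\le\dim\ker\bar A\le2w+q$. Hence $\dim V_J\le e:=3d+q$ for all $J$. Apply Lemma~\ref{lem:volume} to the sets $\{\pm D\}\subset V_J^*$. It shows that every set of ties has an $e$-certificate with at most $e$ elements.

Now take $\Lambda=e$, let each tree consist of a root whose children are the steps, and let $\mathcal C_J$ consist of all sets of at most $e$ ties. Then the conclusion of Proposition~\ref{prop:thin} holds with $T=U$. So the path may be required to have size at most $k$, and the rest of the argument is unchanged.
\end{proof}

\subsection{Hardness}\label{ssec:hard}

In both reductions the system $Ax=b$ is solvable. Statement \eqref{eq:gap} also holds for images. It allows us to choose $\gamma$, of polynomial bit length, so small that $\min P_\gamma$ is $\gamma$ times the least number of jumps of a solution. The same holds for $S_\gamma$. It therefore suffices to study these numbers.

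\begin{proof}[Proof of Theorem~\ref{thm:nofptas}]
We reduce from the subset sum problem, as is done for general sparse systems in \cite{BC}. Let positive integers $a_1,\dots,a_u$ and a target $a$ be given, and put $\theta=a+\sum a_i$. Let $n=4u+5$ and $v_j=x_{2j+3}$ for $0\le j\le2u$.

The data $b_1=b_2=0$ force $v_0=0$. The data $b_{n-1}=3\theta$ and $b_n=2\theta$ force $v_{2u}=\theta$. Both ends can be completed without a jump. The other equations, which we call \emph{cells}, are
\[
 v_{j-1}+x_{2j+2}+v_j=c_j\quad(1\le j\le2u),\qquad c_{2i-1}=W^i,\quad c_{2i}=W^i+2a_i ,
\]
where $W$ is a large integer. We claim that there is a solution with at most $2u$ jumps if and only if some subset of the $a_i$ has sum $a$. Since $1+1/(2u)>1+1/n$, this proves both assertions.

A cell has at most one jump exactly if $v_j$ arises from $v_{j-1}$ by one of the two maps
\begin{equation}\label{eq:maps}
 v\mapsto c_j-2v,\qquad v\mapsto(c_j-v)/2 .
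\end{equation}
If the $i$-th pair of cells uses one map of each kind, it adds $a_i$ or $2a_i$ to $v$, depending on the order. This proves sufficiency.

Conversely, take a solution with at most $2u$ jumps, and suppose that $f$ cells have no jump. Then at most $f$ cells have two jumps. The jump-free cells cut the other cells into $f+1$ possibly empty stretches. So one stretch consists only of cells with one jump. In a jump-free cell $j$, all three values equal $c_j/3$. The values at both ends of the stretch are therefore known, and they are linked by a composition of maps \eqref{eq:maps}.

This is a polynomial equation in $W$. After multiplication by $3\cdot4^u$, its coefficients are integers of modulus at most $2^{O(u)}\theta$. We choose $W$ to exceed this bound by more than $1$. Then the equation must hold coefficientwise.

Suppose that the stretch is followed by a jump-free cell in pair $i$. Then the coefficient of $W^i$ at its end must be $\frac13$. If that cell is $2i-1$, the coefficient is $0$. If it is $2i$ and the stretch is nonempty, the coefficient is $1$ or $\frac12$. If it is $2i$ and the stretch is empty, then $c_{2i-1}=c_{2i}$, which is false. So the stretch ends at $v_{2u}=\theta$.

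Suppose that the stretch is preceded by a jump-free cell in pair $i$. Then $W^i$ has coefficient $\frac13$ at the end of that pair, because $1-\frac23=\frac12(1-\frac13)=\frac13$. Later maps multiply this coefficient by nonzero numbers, whereas $\theta$ does not involve $W$. So the stretch comprises all cells.

Finally, if pair $i$ used the same kind of map twice, it would create the coefficient $-1$ or $\frac14$ for $W^i$, which is impossible for the same reason. Hence every pair adds $a_i$ or $2a_i$. The pairs of the second type form a subset with sum $a$.
\end{proof}

For images we use the following result of Bellare, Goldwasser, Lund and Russell \cite{BGLR}, in the form stated in \cite{ABSS}. For every constant $\lambda>1$, given subsets $E_1,\dots,E_u$ of a finite set and an integer $k\ge1$, it is NP-hard to distinguish the following two cases:
\begin{itemize}
\item[(i)] some $k$ of the subsets partition the set;
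\item[(ii)] every cover uses at least $\lambda k$ of the subsets.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:images}]
As in \cite{ABSS}, consider real unknowns $c_1,\dots,c_u$ and the equations $c_j=0$. For each element of the ground set, add $\lceil\lambda k\rceil$ copies of the equation $\sum_jc_j=1$, summed over the sets $E_j$ that contain the element. In case (i), some $c$ violates only $k$ equations. In case (ii), every $c$ violates at least $\lambda k$. Write the system as
\[
 \sum_ja_{ej}c_j=f_e\quad(1\le e\le v),\qquad a_{ej},f_e\in\{0,1\}.
\]

Put $\mu=(v+1)u$, $s=4v\mu$ and $n=(v+1)s$. We represent the unknown $c_j$ by the histogram-shaped set of pixels
\[
 R_j=\bigcup_{e=1}^v\big[(e-1)s+j,\ es+j\big)\times\big[j,\ a_{ej}s+eu+j\big).
\]
Substitute $y_i=(-1)^{i_1+i_2}x_i$. Up to signs, the box blur of $x$ is then the mixed difference
\[
 (\Delta y)_{i_1,i_2}=y_{i_1,i_2}-y_{i_1-1,i_2}-y_{i_1,i_2-1}+y_{i_1-1,i_2-1}.
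\]
The array $\Delta1_{R_j}$ is supported on the corners of the polygon $R_j$, where it alternates between $1$ and $-1$. The edges of all these polygons lie on distinct lines. Hence each horizontal or vertical line contains either no corner or exactly two consecutive corners of one polygon.

Let $\Omega$ consist of all positions in $\{1,\dots,n+1\}^2$ except the corners. Take the data generated by
\[
 y^0=-\sum_ef_e\,1_{((e-1)s,\,es]\times(0,s]} .
\]
An image solves $Ax=b$ if and only if $\Delta(y-y^0)$ is supported on the corners. Since $y-y^0$ has finite support, $\Delta(y-y^0)$ sums to zero on every line. So its values alternate in sign around each polygon and have constant modulus there. As $\Delta$ is injective on finitely supported arrays, the solutions are exactly
\[
 y=y^0+\sum_jc_j1_{R_j},\qquad c\in\R^u .
\]

On the square $((e-1)s+\mu,\,es]\times(\mu,s]$, such a solution has the constant value $\sum_ja_{ej}c_j-f_e$. If equation $e$ holds, then $x$ vanishes on this square. Otherwise $x$ is a nonzero checkerboard there. Outside these $v$ squares, the number of nonzero pixels is at most
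\[
 (vs+\mu)(s+\mu)-v(s-\mu)^2\le4v\mu s=s^2 .
\]
Suppose that $c$ violates $t$ equations. Then both $\|x\|_0$ and $\|\nabla x\|_0$ are at least $t(s-\mu)^2\ge ts^2/2$ and at most $4(t+1)s^2$. So the optimum is at most $8ks^2$ in case (i) and at least $\lambda ks^2/2$ in case (ii). Since $\lambda$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion and outlook}

For a fixed finite blur kernel of nonzero mean, the approximability of the inverse Potts problem depends on the sampling and on the dimension. Complete univariate data admit a fully polynomial scheme. Arbitrarily incomplete univariate data admit an efficient scheme but, unless $\mathrm P=\mathrm{NP}$, no fully polynomial one. Under the same assumption, incomplete images admit no constant factor. These statements hold for every $\ell^p$ data term.

The scheme is not meant to compete in speed with the splitting method of \cite{SWD}. Its constants are very large, and its exponent grows with the length of the kernel. It would be useful to combine its pruning rule with fast heuristics. We also leave open whether a polynomial-time scheme exists for band matrices without property (A2), and what can be guaranteed for incomplete Fourier data.

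\end{document}
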